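# Ranking Unbent: The Even Part of a Pairwise Loss Decides Its Consistency (and Convexity Was a Special Case)

Claude

*Autonomous unpublished manuscript*

**Abstract.** AUC maximization, learning to rank and preference optimization all train a score by applying a loss ψ to score differences. Such training is known to produce the right ranking for smooth convex losses and for a few special non-convex ones, but there has been no test for non-convex losses. We give one. For a real-analytic loss with negative derivative and tame tails, AUC-consistency holds *if and only if* ψ(z)+ψ(−z) attains its infimum at zero or at infinity. Sufficiency needs only one derivative, and it holds under *every* monotone model of choice, with unknown link and with abstention. When ψ′ is Lipschitz it comes with a square-root regret bound that is optimal up to a universal constant. The test is not a formality: a smooth, strictly decreasing, calibrated loss can become inconsistent when a margin is added to it.

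## 1 Introduction

A surrogate loss is only useful if minimizing it solves the original problem. In binary classification this can be checked for any margin loss, convex or not, and the check comes with a regret bound (Bartlett et al., 2006). The theory works because each prediction can be optimized separately from all others.

Ranking does not have this property. One learns a score $f$ by minimizing the average of $\psi(f(y)-f(y'))$ over pairs in which $y$ beat $y'$, and each score is shared by many pairs. For the AUC, Gao & Zhou (2015) proved that calibration is necessary for consistency but not sufficient. They also proved that it suffices for ψ to be convex, differentiable and non-increasing with $\psi'(0)<0$. The gap between these two conditions contains almost every non-convex loss. The exceptions we know of are those for which the pairs happen to decouple (Menon & Williamson, 2016; Charoenphakdee et al., 2019).

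The gap has recently become more pressing. Zhou et al. (2026) showed that in preference optimization the loss and the model of human choice can be picked independently. Any strictly monotone loss can be matched to any increasing link through a proper loss, so convexity plays no role. Their statement concerns one comparison at a time, which leaves two questions:

> (on the loss) *which non-convex losses produce the right ranking when a single score must serve all pairs, and* (on the model) *does the answer, or the rate, depend on how choices are made?*

**We answer both.**

- *On the loss*, everything depends on where $S(z)=\psi(z)+\psi(-z)$ is smallest. If this is at $0$ or at $\infty$, a regular loss is consistent (Theorems 4.1 and 4.2). Otherwise it fails on a problem with three items, provided that its derivative is negative and that it is analytic or non-degenerate (Theorem 4.3).
- *On the model*, the answer does not depend on it. For analytic losses, consistency for the AUC is equivalent to consistency under all monotone choice models (Theorem 4.4).
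- *On the rate*, a loss with $L$-Lipschitz derivative and $S$ minimal at $0$ satisfies
$$\text{ranking regret}\le \frac{6\sqrt L}{|\psi'(0)|}\sqrt{\text{surrogate regret}}.$$
To our knowledge this is new even for convex losses such as the squared hinge.

Two ideas come from Zhou et al. (2026). The first is to connect the loss and the link through monotonicity alone. The second is to make a discrete set of alternatives divisible by adding *lotteries*, argue there, and then return to the alternatives. We put the lotteries on scores, and $S$ turns out to measure the price of the return trip. All proofs of numbered results are in the Appendix.

## 2 Setting

### 2.1 Choices and risks

Items live in a standard Borel space $\mathcal Y$. Two items $Y,Y'$ are drawn independently from a distribution μ, and $p(y,y')$ is the probability that $y$ is chosen over $y'$. We allow abstention, so $p(y,y')+p(y',y)\le1$. All functions are measurable.

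**Definition 2.1.** The pair $(\mu,p)$ is a *monotone choice model* if $\mathbb E\,p(Y,Y')>0$ and there is a utility $u:\mathcal Y\to\mathbb R$ such that $u(y)\ge u(y')$ implies
$$p(y,y'')\ge p(y',y'')\quad\text{and}\quad p(y'',y)\le p(y'',y')\qquad\text{for all }y''.$$

This is a weak form of simple scalability (Krantz et al., 1989). Without abstention it amounts to strong stochastic transitivity. It covers two families of interest:

- *Link models*, $p(y,y')=F(u(y)-u(y'))$ with $F$ non-decreasing. These include Bradley–Terry and the models of Zhou et al. (2026, Theorem 4.2).
- *Bipartite problems*, $p(y,y')=\eta(y)(1-\eta(y'))$, where $\eta(y)$ is the probability of a positive label. Two equal labels count as an abstention.

Let $w=p/\mathbb E\,p(Y,Y')$. For a scorer $f:\mathcal Y\to\mathbb R$ and a function $k$, write
$$\Delta=f(Y)-f(Y'),\qquad R_k(f)=\mathbb E[w(Y,Y')\,k(\Delta)],\qquad R_k^*=\inf_fR_k(f).$$
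The ranking loss is $\chi(z)=\mathbf 1\{z<0\}+\frac12\mathbf 1\{z=0\}$. In a bipartite problem, $R_\chi=1-\mathrm{AUC}$. The two regrets are
$$\mathrm{Reg}(f)=R_\chi(f)-R^*_\chi,\qquad \mathrm{Reg}_\psi(f)=R_\psi(f)-R_\psi^*.$$
We say that ψ is *consistent* on a model if $\mathrm{Reg}_\psi(f_n)\to0$ implies $\mathrm{Reg}(f_n)\to0$. Following Gao & Zhou (2015), it is *AUC-consistent* if this holds on all bipartite problems.

Put $M(y,y')=w(y,y')-w(y',y)$. This function is non-decreasing in $u(y)$ and non-increasing in $u(y')$, and it vanishes when $u(y)=u(y')$. Let $w_{\min}(y,y')=\min\{w(y,y'),w(y',y)\}$, and abbreviate $u=u(Y)$, $u'=u(Y')$. Then $w=w_{\min}+M\mathbf 1\{u>u'\}$. Since $w_{\min}$ is symmetric,
$$R_k(f)=\tfrac12\,\mathbb E\big[w_{\min}\,(k(\Delta)+k(-\Delta))\big]+\mathbb E\big[M\,\mathbf 1\{u>u'\}\,k(\Delta)\big].\tag{1}$$
For $k=\chi$, the first term is constant and the second vanishes at $f=u$. Hence
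$$\mathrm{Reg}(f)=\mathbb E\big[M\,\mathbf 1\{u>u'\}\,\chi(\Delta)\big].\tag{2}$$

### 2.2 Losses and their even part

A *loss* is a non-constant, non-increasing function $\psi:\mathbb R\to\mathbb R$ that is bounded below. We normalize it so that $\inf\psi=0$.

**Definition 2.2.** A loss is *regular* if it is continuously differentiable, $\psi'(0)<0$, and
$$\omega(\varepsilon):=\sup_{z\in\mathbb R,\ |t|\le\varepsilon}\frac{|\psi'(z+t)-\psi'(z)|}{1+\psi(z)}\longrightarrow0\quad\text{as }\varepsilon\to0.$$

The last condition only constrains the tails. It holds whenever ψ′ is uniformly continuous, and also for $\exp(-z)$.

**Definition 2.3.** Let $S(z)=\psi(z)+\psi(-z)$, and put $S_0=S(0)$, $S_\infty=\lim_{z\to\infty}S(z)\in(0,\infty]$ and $S_*=\inf S$. The loss is

- *anchored* if $S_*=S_0$;
- *saturating* if $S_*=S_\infty$;
- *frustrated* if $S_*<\min\{S_0,S_\infty\}$.

The function $S$ is what two equally good items pay for having scores $z$ apart. An anchored loss is content to tie them, and a saturating loss to separate them indefinitely. A frustrated loss wants them at a finite, nonzero distance. Every convex loss is anchored.

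## 3 Foundation

A natural way to improve a scorer is to keep its scores and hand them out again in the order of utility. This cannot be done when items are indivisible and have unequal masses. Lotteries remove the obstacle.

A *lottery* is a function $h:\mathcal Y\times(0,1)\to\mathbb R$ with finitely many values. Each draw $Y$ receives an independent uniform variable $V$ and the score $h(Y,V)$. We define $R_k(h)$ and $\mathrm{Reg}(h)$ by (1) and (2), with $\Delta=h(Y,V)-h(Y',V')$. The *rank* of a draw is
$$U=\mu\{y:u(y)<u(Y)\}+V\,\mu\{y:u(y)=u(Y)\}.$$
This is the distributional transform of $u(Y)$, so it is uniform on $[0,1]$ (Rüschendorf, 2009). By construction, $U>U'$ implies $u\ge u'$.

**Sorting.** Suppose that $h$ takes the values $s_1<\dots<s_m$ with probabilities $\pi_1,\dots,\pi_m$. Cut $[0,1]$ into consecutive intervals of these lengths. The *sorted lottery* $h^\uparrow$ equals $s_j$ when $U$ falls in the $j$-th interval. Two applications of the rearrangement inequality (Hardy et al., 1952) give the following.

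**Lemma 3.1.** If $k$ is non-increasing on the set of differences of values of $h$, then $R_k(h^\uparrow)\le R_k(h)$.

**Halving.** Sorting removes inversions but keeps ties. Breaking ties with a coin gains nothing by itself, but it lets the next sort remove a fixed fraction of the regret.

**Lemma 3.2.** Let $q$ be a scorer with finitely many values, all in $2\varepsilon\mathbb Z$, and let $h=q+\varepsilon\mathbf 1\{V>1/2\}$. Then
$$\mathrm{Reg}(h)=\mathrm{Reg}(q)\qquad\text{and}\qquad\mathrm{Reg}(h^\uparrow)\le\tfrac23\,\mathrm{Reg}(q).$$

**Returning.** A lottery has exactly one advantage over a scorer: it can give different scores to two draws of the same item. Let
$$\tau=\mathbb E[w(Y,Y')\mathbf 1\{Y=Y'\}]$$
be the weight of such collisions.

**Lemma 3.3.** For every loss ψ and every lottery $h$,
$$R_\psi(h)\ge R_\psi^*-\tfrac\tau2(S_0-S_*).$$

The three lemmas are proved in Appendix I. None of them uses convexity or the form of $p$.

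## 4 The Near, the Far and the Frustrated

### 4.1 Step 1, anchored losses

Given a scorer, we round it on a randomly shifted grid, break ties with a coin, and sort. The first two operations add centered noise to score differences, so their cost is $o(\varepsilon)$. Sorting gains a constant times $\varepsilon\,\mathrm{Reg}(f)$. A nearly optimal scorer must therefore rank well.

**Theorem 4.1.** Let ψ be regular. There is a non-decreasing function $\Gamma_\psi$, depending only on ψ, with $\Gamma_\psi(\rho)\to0$ as $\rho\to0$, such that for every monotone choice model and every scorer $f$ of finite risk,
$$\mathrm{Reg}(f)\le\Gamma_\psi\Big(\mathrm{Reg}_\psi(f)+\tfrac\tau2(S_0-S_*)\Big).\tag{3}$$
If ψ′ is $L$-Lipschitz, one can take
$$\Gamma_\psi(\rho)=\frac{6\sqrt{L\rho}}{|\psi'(0)|}.\tag{4}$$

The proof is in Appendix II. The extra term in (3) vanishes in two cases:

- Regular *anchored* losses are consistent on every monotone choice model.
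- *All* regular losses are consistent on models in which μ has no atoms.

### 4.2 Step 2, saturating losses

This case is easy, because the pairs decouple when the scores are stretched. No smoothness is needed.

**Theorem 4.2.** If ψ is saturating, then $\psi(0)>0$ and, on every monotone choice model,
$$\mathrm{Reg}(f)\le\mathrm{Reg}_\psi(f)/\psi(0).$$

The proof is in Appendix III.

### 4.3 Step 3, frustrated losses

The extra term in (3) reflects a real failure.

**Theorem 4.3.** Let ψ be a frustrated loss with $\psi'<0$ everywhere. Assume that either

- (a) ψ is real-analytic, or
- (b) ψ is $C^2$, and $S$ has a single global minimizer $D$ on $(0,\infty)$, with $S''(D)>0$.

Then ψ is inconsistent on some bipartite problem with three items.

The proof is in Appendix IV. A frustrated loss keeps two equally good items apart. Consistency then forces both of their orders to be exactly optimal, whatever their masses and whichever third item is present. This yields a functional equation for ψ, which has no solution because $S'$ is odd.

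### 4.4 The test

Together, the three steps give our main result.

**Theorem 4.4.** Let ψ be a regular, real-analytic loss with $\psi'<0$ everywhere. The following are equivalent.

1. ψ is AUC-consistent.
2. ψ is consistent on all bipartite problems with three items.
3. ψ is consistent on all monotone choice models.
4. A single function Γ, with $\Gamma(0)=\Gamma(0^+)=0$, satisfies $\mathrm{Reg}\le\Gamma(\mathrm{Reg}_\psi)$ on all monotone choice models.
5. $\displaystyle\inf_z\,[\psi(z)+\psi(-z)]=\min\{2\psi(0),\ \psi(-\infty)\}$.

Indeed, (4)⇒(3)⇒(1)⇒(2) are immediate. Theorem 4.3 gives (2)⇒(5), and Theorems 4.1 and 4.2 give (5)⇒(4).

## 5 Aftermath

### 5.1 Any link will do

Fix a prompt with finitely many responses. DPO (Rafailov et al., 2023) minimizes $R_\psi$ for the logistic loss, with $f$ proportional to the log-ratio of the policy to the reference policy. Its derivation assumes Bradley–Terry choices. With $L=1/4$ and $\psi'(0)=-1/2$, Theorem 4.1 gives
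$$\mathrm{Reg}(f)\le6\sqrt{\mathrm{Reg}_\psi(f)}$$
for *every* monotone choice model. The link may be unknown, discontinuous or flat in places, and annotators may abstain.

The same argument covers the non-convex loss that Zhou et al. (2026) tested experimentally. For $a\ge2$, it is
$$\psi_a(z)=\begin{cases}a-\frac{a^2}4\exp(z),&z<\log(2/a),\\ \exp(-z),&\text{otherwise.}\end{cases}$$
Here $S(z)=2\cosh z$ on $[0,\log(a/2)]$, and $S(z)=a-(a^2/4-1)\exp(-z)$ beyond that point. Both pieces are non-decreasing, so $\psi_a$ is anchored. Bound (4) applies with $L=a/2$ and $\psi_a'(0)=-1$.

### 5.2 The root remains the same

Neither the exponent in (4) nor its dependence on $L$ and $\psi'(0)$ can be improved in general.

**Lemma 5.1.** For all $L,c>0$ there is a regular anchored loss, with $L$-Lipschitz derivative and $\psi'(0)=-c$, that has the following property. On suitable two-item bipartite problems, there are scorers with arbitrarily small positive $\mathrm{Reg}_\psi(f)$ and
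$$\mathrm{Reg}(f)\ge\frac{\sqrt{L\,\mathrm{Reg}_\psi(f)}}{2c}.$$

The proof is in Appendix V.

### 5.3 A kink in the armor

One might expect Theorem 4.3 to hold for every frustrated loss. It does not, and a single corner at the origin is enough to escape it.

**Theorem 5.2.** For $\lambda\in(0,1)$, the loss
$$\psi(z)=\min\{\exp(-z),\ \lambda\exp(-z)+1-\lambda\}$$
is frustrated. Nevertheless, on every bipartite problem,
$$\mathrm{Reg}(f)\le\mathrm{Reg}_\psi(f)/(1-\lambda).$$

The proof is in Appendix VI. In the other direction, the hinge loss is anchored but inconsistent (Gao & Zhou, 2015; Uematsu & Lee, 2017). Each direction of Theorem 4.4 therefore needs some smoothness.

### 5.4 Previously, in ranking

The closest work is that of Gao & Zhou (2015). Besides the two conditions quoted in the Introduction, they prove regret bounds for the exponential and logistic losses, and for other losses when labels are noiseless. Their sufficient condition needs no assumption on the tails. Uematsu & Lee (2017) also give a sufficient condition for convex losses.

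Menon & Williamson (2016) obtain regret bounds for proper composite losses with a sigmoid link. Charoenphakdee et al. (2019, Theorem 11) prove AUC-consistency for non-increasing losses with constant $S$ and $\psi'(0)<0$. Theorem 4.2 extends the bounded case of that result. In both papers, scorers can approach the optimum of every pair simultaneously. Theorem 4.1 does not need this property.

Other bounds address different settings. Clémençon et al. (2008) calibrate pairwise rules that need not come from a scorer. Kotłowski et al. (2011) and Agarwal (2014) treat pointwise losses. Mao et al. (2023) and Mohri & Zhong (2026) treat restricted classes, and their bounds include the gap between the best scorer and the pair-by-pair optimum. That gap can be positive even for unrestricted scorers, as Gao & Zhou show for the squared hinge. Finally, Duchi et al. (2010) show that convex pairwise losses fail on general weighted comparison graphs, so some structure on the comparisons is needed.

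| Loss $\psi(z)$ | Type | Earlier result for the AUC | Here, for all monotone models |
|---|---|---|---|
| $\log(1+\exp(-z))$ | anchored | square-root bound | $6\sqrt\rho$ |
| $\max\{0,1-z\}^2$ | anchored | consistent | $3\sqrt{2\rho}$ |
| $\psi_a(z)$, $a>2$ | anchored | none known to us | $3\sqrt{2a\rho}$ |
| $\sigma(\gamma-z)$, $\gamma\ge0$ | saturating | consistent for $\gamma=0$ | $\rho/\sigma(\gamma)$ |
| $\sigma(\gamma-z)^2$, $\gamma\le\log2$ | anchored | consistent for $\gamma=0$ | $O(\sqrt\rho)$ |
| $\sigma(\gamma-z)^2$, $\gamma>\log2$ | frustrated | none known to us | **inconsistent**, already for the AUC |

*Table 1. Bounds on $\mathrm{Reg}(f)$ in terms of $\rho=\mathrm{Reg}_\psi(f)$. Here σ is the sigmoid.*

## 6 Toy example: margin call

Adding a margin γ to the loss is common in preference optimization (Meng et al., 2024). It cannot frustrate a convex loss. Consider instead
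$$\psi(z)=\sigma(\gamma-z)^2,$$
which is, up to the scale of $z$, the Savage loss of Masnadi-Shirazi & Vasconcelos (2008) with a margin. For every γ it is regular and analytic, with $\psi'<0$.

Put $b=\exp(-\gamma)$, $A_\pm=1+b\exp(\pm z)$ and $x=1/(A_+A_-)$. As $z$ goes from $0$ to $\infty$, $x$ decreases from $(1+b)^{-2}$ to $0$. Since $A_++A_-=A_+A_-+1-b^2$,
$$S(z)=A_+^{-2}+A_-^{-2}=1-2b^2x+(1-b^2)^2x^2.$$
This is convex in $x$. Its slope is $-2b^2$ at $x=0$ and $2(1-2b)$ at $x=(1+b)^{-2}$. The loss is therefore anchored for $b\ge1/2$ and frustrated for $b<1/2$. By Theorem 4.4,

> $\sigma(\gamma-z)^2$ *is AUC-consistent if and only if* $\gamma\le\log2$.

Without the square, $S(z)=1+(1-b^2)x$ is monotone in $x$, and every margin is safe.

## 7 Conclusion: getting even

The independence of loss and choice model, established by Zhou et al. (2026) for a single comparison, extends to whole rankings subject to one condition on the even part of the loss. For analytic losses the condition is exact, and it can be checked on the graph of one function.

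Our results concern unrestricted scorers and independently drawn items. Three classes of losses remain unclassified here:

- non-monotone losses;
- anchored losses that are neither regular nor saturating;
- frustrated losses outside the hypotheses of Theorem 4.3.

Theorem 5.2 shows that the last class contains consistent losses. We do not know whether it contains a consistent *regular* one.

---

# Appendix

Throughout, $\iota:\mathcal Y\to[0,1)$ is a Borel injection. One exists because $\mathcal Y$ is standard Borel.

## I Proofs for Section 3

### I.1 Proof of Lemma 3.1

Let $a:\mathcal Y\to\mathbb R$ be bounded, with $a(y)\ge a(y')$ whenever $u(y)\ge u(y')$. For any $s$, the events $E=\{h>s\}$ and $E^\uparrow=\{h^\uparrow>s\}$ have the same probability. Every point of $E^\uparrow\setminus E$ has a larger rank than every point of $E\setminus E^\uparrow$, and hence a value of $a$ at least as large. Thus $\mathbb E[a\mathbf 1_{E^\uparrow}]\ge\mathbb E[a\mathbf 1_E]$.

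On a finite set, a non-decreasing function $b$ is a constant plus a nonnegative combination of threshold indicators. Therefore
$$\mathbb E[a(Y)\,b(h^\uparrow)]\ge\mathbb E[a(Y)\,b(h)].\tag{5}$$

Let primes denote evaluation at the second draw. Fix that draw and apply (5) with $a=w(\cdot,Y')$ and $b(s)=-k(s-h')$. After integration,
$$\mathbb E[w\,k(h^\uparrow-h')]\le\mathbb E[w\,k(h-h')].$$
Now fix the first draw and apply (5) to the second, with $a=-w(Y,\cdot)$ and $b(s)=k(h^\uparrow-s)$. This gives
$$\mathbb E[w\,k(h^\uparrow-(h^\uparrow)')]\le\mathbb E[w\,k(h^\uparrow-h')].$$
Combining the two inequalities proves the lemma. ∎

### I.2 Proof of Lemma 3.2

If $q(Y)\ne q(Y')$, the two values differ by at least $2\varepsilon$, so the coins do not change the sign of the difference. If $q(Y)=q(Y')$, the coins give χ the average value $1/2$. Hence $\mathrm{Reg}(h)=\mathrm{Reg}(q)$.

Since $M$ vanishes when $u=u'$, we have $M\mathbf 1\{u>u'\}=M\mathbf 1\{U>U'\}$ almost surely. For an interval $I$, put
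$$T(I)=\mathbb E\big[M\,\mathbf 1\{U>U'\}\,\mathbf 1\{U,U'\in I\}\big].$$
Let $I_j$ be the intervals defining $q^\uparrow$. The intervals defining $h^\uparrow$ are their lower and upper halves $I_j^-$ and $I_j^+$. By (2),
$$\mathrm{Reg}(q^\uparrow)=\tfrac12\sum_jT(I_j),\qquad \mathrm{Reg}(h^\uparrow)=\tfrac12\sum_j\big(T(I_j^-)+T(I_j^+)\big).$$

Fix $I=I_j$, of length $2\ell>0$. Take four independent draws: $A_1,A_2$ conditioned on having rank in $I^+$, and $B_1,B_2$ conditioned on having rank in $I^-$. Then
$$T(I)=T(I^-)+T(I^+)+X,\qquad X=\ell^2\,\mathbb E\,M(A_1,B_1).$$
By the monotonicity of $M$,
$$\max\{0,M(A_1,A_2)\}\le M(A_1,B_1),\qquad \max\{0,M(B_2,B_1)\}\le M(A_1,B_1).$$
So $T(I^\pm)\le X$, and consequently $T(I^-)+T(I^+)\le\frac23T(I)$.

Summing over $j$ gives $\mathrm{Reg}(h^\uparrow)\le\frac23\mathrm{Reg}(q^\uparrow)$. Lemma 3.1 with $k=\chi$ gives $\mathrm{Reg}(q^\uparrow)\le\mathrm{Reg}(q)$. ∎

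### I.3 Proof of Lemma 3.3

Partition $\mathcal Y$ into the preimages under ι of the dyadic intervals of length $2^{-n}$. Draw an independent uniform variable $V_C$ for each cell $C$, and let $f_n(y)=h(y,V_C)$ for $y\in C$. Each realization of $f_n$ is a scorer, so $R_\psi^*\le\mathbb E\,R_\psi(f_n)$. We compare this expectation with $R_\psi(h)$ on three kinds of pairs.

- Pairs in different cells contribute the same amount to both.
- Pairs of distinct items in the same cell have probability tending to $0$ as $n\to\infty$. Their losses are uniformly bounded, because $h$ has finitely many values.
- Pairs with $Y=Y'$ contribute $\tau S_0/2$ to $\mathbb E\,R_\psi(f_n)$. Under the lottery, Δ is conditionally symmetric on such pairs, so they contribute at least $\tau S_*/2$ to $R_\psi(h)$.

Letting $n\to\infty$ gives $R_\psi^*\le R_\psi(h)+\tau(S_0-S_*)/2$. ∎

## II Proof of Theorem 4.1

Write $c=-\psi'(0)$ and $\rho=\mathrm{Reg}_\psi(f)+\tau(S_0-S_*)/2$. For $\varepsilon>0$, let
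$$\kappa(\varepsilon)=\min\{\psi(-\varepsilon)-\psi(0),\ \psi(0)-\psi(\varepsilon)\}.$$
Then $\kappa(\varepsilon)>0$, and $\kappa(\varepsilon)/\varepsilon\to c$ as $\varepsilon\to0$.

**Lemma A.** For every $\varepsilon>0$,
$$\tfrac13\kappa(\varepsilon)\,\mathrm{Reg}(f)\le\rho+3\varepsilon\,\omega(3\varepsilon)\,(1+R_\psi(f)).$$
If ψ′ is $L$-Lipschitz, the last term can be replaced by $\frac34L\varepsilon^2$.

*Proof.* We may assume that $f$ is bounded. Indeed, clipping $f$ to $[-n,n]$ replaces Δ by a number between $0$ and Δ, which equals Δ for all large $n$. The resulting losses are at most $\psi(0)+\psi(\Delta)$, so both risks converge by dominated convergence.

For $\theta\in[0,1)$, define
$$q_\theta=2\varepsilon\Big\lfloor\frac f{2\varepsilon}+\theta\Big\rfloor,\qquad h_\theta=q_\theta+\varepsilon\mathbf 1\{V>1/2\}.$$
If $f(y)\le f(y')$, then $q_\theta(y)\le q_\theta(y')$. By (2), $\mathrm{Reg}(q_\theta)\ge\mathrm{Reg}(f)/2$.

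*The gain from sorting.* The function $\psi-2\kappa(\varepsilon)\chi$ is non-increasing on $\varepsilon\mathbb Z$. Applying Lemma 3.1 to it, and then Lemma 3.2, gives
$$R_\psi(h_\theta)-R_\psi(h_\theta^\uparrow)\ \ge\ 2\kappa(\varepsilon)\big(\mathrm{Reg}(h_\theta)-\mathrm{Reg}(h_\theta^\uparrow)\big)\ \ge\ \tfrac23\kappa(\varepsilon)\,\mathrm{Reg}(q_\theta).$$
Lemma 3.3, applied to $h_\theta^\uparrow$, now yields
$$\tfrac13\kappa(\varepsilon)\,\mathrm{Reg}(f)\le\rho+R_\psi(h_\theta)-R_\psi(f).\tag{6}$$

*The cost of the noise.* Take θ uniform on $[0,1)$, and write $h_\theta(Y,V)-h_\theta(Y',V')=\Delta+\zeta$, where $\Delta=f(Y)-f(Y')$. Condition on $Y$ and $Y'$.

Since $\mathbb E\lfloor t+\theta\rfloor=t$, the difference $q_\theta(Y)-q_\theta(Y')$ has mean Δ. It is supported on at most two consecutive points of $2\varepsilon\mathbb Z$, so its variance is at most $\varepsilon^2$. The coins add an independent centered term, of size at most ε and variance $\varepsilon^2/2$. Thus
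$$\mathbb E\,\zeta=0,\qquad|\zeta|\le3\varepsilon,\qquad\mathbb E\,\zeta^2\le\tfrac32\varepsilon^2.$$
It follows that
$$\mathbb E\,\psi(\Delta+\zeta)-\psi(\Delta)=\mathbb E\big[\psi(\Delta+\zeta)-\psi(\Delta)-\zeta\psi'(\Delta)\big].$$
The right-hand side is at most $3\varepsilon\,\omega(3\varepsilon)(1+\psi(\Delta))$. In the Lipschitz case it is at most $\frac L2\cdot\frac32\varepsilon^2$. Multiply by $w$, integrate using $\mathbb E\,w=1$, and average (6) over θ. ∎

The constant scorer shows that $R_\psi^*\le\psi(0)$, so $R_\psi(f)\le\psi(0)+\rho$. Lemma A therefore gives (3) with
$$\Gamma_\psi(\rho)=\inf_{\varepsilon>0}\frac{3\rho+9\varepsilon\,\omega(3\varepsilon)(1+\psi(0)+\rho)}{\kappa(\varepsilon)}.$$
Letting first $\rho\to0$ and then $\varepsilon\to0$ shows that $\Gamma_\psi(\rho)\to0$.

In the Lipschitz case, $\kappa(\varepsilon)\ge c\varepsilon-L\varepsilon^2/2$. There are three cases.

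- If $\rho=0$, let $\varepsilon\to0$ in Lemma A to get $\mathrm{Reg}(f)=0$.
- If $\sqrt{L\rho}\ge c/6$, the bound holds because $\mathrm{Reg}(f)\le1$.
- Otherwise take $\varepsilon=\sqrt{\rho/L}$. Then $\kappa(\varepsilon)\ge\frac{11}{12}c\varepsilon$, and
$$\mathrm{Reg}(f)\le\frac{3\cdot\frac74\rho}{\frac{11}{12}c\varepsilon}=\frac{63}{11}\cdot\frac{\sqrt{L\rho}}c\le\frac{6\sqrt{L\rho}}c.\qquad∎$$

## III Proof of Theorem 4.2

We have $0<\psi(-\infty)=S_\infty=S_*\le2\psi(0)$. So ψ is bounded and $\psi(0)>0$.

Let $f_n=n^2u+n\iota$. For $y\ne y'$, the difference $f_n(y)-f_n(y')$ tends to $\pm\infty$, and it tends to $+\infty$ when $u(y)>u(y')$.

Consider (1) with $k=\psi$. Pairs with $Y=Y'$ contribute the same amount for every scorer. By bounded convergence and $S_\infty=S_*$, the first term of (1) tends along $f_n$ to its infimum over all scorers, while the second term tends to $0$. Hence $R_\psi^*$ is the infimum of the first term. For every $f$, this gives
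$$\mathrm{Reg}_\psi(f)\ge\mathbb E[M\mathbf 1\{u>u'\}\psi(\Delta)]\ge\psi(0)\,\mathrm{Reg}(f),$$
where the last step uses $\psi\ge\psi(0)\chi$ and (2). ∎

## IV Proof of Theorem 4.3

Suppose that ψ is consistent on all three-item bipartite problems. Let
$$Z=\{z>0:S(z)=S_*\}.$$
Frustration makes $Z$ nonempty and compact. It is finite under either assumption; in case (a) this is because $S$ is analytic and not constant. Put $D=\max Z$. For $\delta\in(0,1)$, define
$$G(z)=\psi(-z)-\psi(z),\qquad r=S'/G',$$
$$C_\delta(z)=(1+\delta)\psi(z)+(1-\delta)\psi(-z)=S(z)-\delta G(z).$$
We have $G'>0$, so $r$ is analytic in case (a) and $C^1$ in case (b). The function $C_\delta$ extends to a continuous map $[-\infty,\infty]\to[0,\infty]$. For $x\in(0,1)$, let
$$\Psi_{x,\delta}(t)=\min_{s\in[-\infty,\infty]}\big[(1-x)C_\delta(s)+xC_\delta(s-t)\big].$$
This function is finite and nonnegative. It is continuous in $t$, being the minimum of a jointly continuous function over a compact set.

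**Lemma B (both orders are optimal).** For all $x,\delta\in(0,1)$,
$$\min_{d\in Z}\Psi_{x,\delta}(d)=\min_{d\in Z}\Psi_{x,\delta}(-d).$$

*Proof.* Take three items $A,B,J$ with masses proportional to $1-x$, $x$ and $m>0$, and with
$$\eta(A)=\eta(B)=\tfrac12,\qquad\eta(J)=\tfrac{1+\delta}2.$$
Give them the scores $0,t,s$. Pairs of identical items contribute a constant to $R_\psi$. The other pairs contribute a positive multiple of
$$x(1-x)S(t)+m\big[(1-x)C_\delta(s)+xC_\delta(s-t)\big].$$
Minimizing over $s$, define
$$I^\pm(m)=\inf_{\pm t\ge0}\big[x(1-x)S(t)+m\Psi_{x,\delta}(t)\big].$$

Suppose that $I^-(m)<I^+(m)$, and raise $\eta(B)$ by a small $\vartheta>0$. Each pair weight changes by a factor $1+O(\vartheta)$. Since $\psi\ge0$, the two constrained infima also change by such a factor, and the strict inequality persists.

The perturbed problem then has a minimizing sequence with $f_n(B)\le f_n(A)$, although $\eta(B)>\eta(A)$. By (2), its ranking regret stays bounded away from $0$, which contradicts consistency. Lowering $\eta(B)$ excludes $I^+(m)<I^-(m)$ in the same way. Hence $I^+(m)=I^-(m)$ for every $m$.

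It remains to show that
$$\lim_{m\to0}\frac{I^\pm(m)-x(1-x)S_*}{m}=\min_{d\in Z}\Psi_{x,\delta}(\pm d).$$
Choosing $t=\pm d$ gives the upper bound. For the lower bound, choose $t_m$ within $m^2$ of the infimum. Then $S(t_m)\to S_*$, so $t_m$ is bounded as $m\to0$ and its limit points lie in $\pm Z$. The quotient is at least $\Psi_{x,\delta}(t_m)-m$, and continuity concludes the proof. ∎

**Lemma C (locating the third item).** There is an interval $\mathcal I=(D,D+a_1)$, with $a_1>0$, such that for each $v\in\mathcal I$:

- $r(v)\in(0,1)$ and $r'(v)>0$;
- $v$ is the unique minimizer of $C_{r(v)}$ on $[-\infty,\infty]$;
- $C_{r(v)}''(v)>0$.

*Proof.* We have $r(D)=0$. In case (b), $r'(D)=S''(D)/G'(D)>0$. In case (a), each $d\in Z$ is a minimum of a non-constant analytic function, so
$$r(d+a)=c_d\,a^{2j_d-1}+O(a^{2j_d})\quad\text{for some }c_d>0\text{ and some integer }j_d\ge1.\tag{7}$$
In both cases, $r'>0$ on some interval $(D,D+a_0]$.

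For $z<D$, including $z=-\infty$, we have $C_\delta(z)>C_\delta(D)$. This is because $S(z)\ge S(D)$ and $G$ is strictly increasing.

On $[D+a_0,\infty]$, the function $S$ exceeds $S_*$ by at least a positive constant. Since $C_\delta\ge(1-\delta)S$, for small δ we have $C_\delta>S_*\ge C_\delta(D)$ there.

On $[D,D+a_0]$, we have $C_\delta'=G'\cdot(r-\delta)$. For small δ, the unique minimizer is therefore the point $v$ with $r(v)=\delta$, and $C_\delta''(v)=G'(v)r'(v)>0$. ∎

**Two identities.** Fix $v\in\mathcal I$, and put $\delta=r(v)$ and $C=C_\delta$. For fixed $t$, any minimizer $s_x$ in the definition of $\Psi_{x,\delta}(t)$ satisfies
$$(1-x)C(s_x)\le(1-x)C(v)+xC(v-t).$$
By Lemma C, $s_x\to v$ as $x\to0$. The first-order condition then gives $s_x=v-xC'(v-t)/C''(v)+o(x)$, and so
$$\Psi_{x,\delta}(t)=(1-x)C(v)+xC(v-t)-x^2\,\frac{C'(v-t)^2}{2C''(v)}+o(x^2).$$

Since $Z$ is finite, there are $d_1,d_2\in Z$ that attain the two minima of Lemma B along a sequence $x\to0$. Comparing the expansions at $t=d_1$ and $t=-d_2$ gives
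$$C(v-d_1)=C(v+d_2),\qquad C'(v-d_1)^2=C'(v+d_2)^2.$$
To display the dependence on $v$, define on all of $\mathbb R$
$$K(v)=G(v+d_2)-G(v-d_1)>0,$$
$$\alpha(v)=S'(v-d_1)-r(v)G'(v-d_1),\qquad\beta(v)=S'(v+d_2)-r(v)G'(v+d_2).$$
The two identities become
$$S(v+d_2)-S(v-d_1)=r(v)K(v),\qquad\alpha(v)^2=\beta(v)^2.\tag{8}$$

In case (b), $d_1=d_2=D$, so (8) holds throughout $\mathcal I$. In case (a), one of the finitely many pairs $(d_1,d_2)$ satisfies (8) for infinitely many $v\in\mathcal I$. Fix that pair. By the identity theorem, (8) then holds on all of $\mathbb R$.

Differentiating the first identity in (8) gives $\beta-\alpha=r'K$, which is positive on $\mathcal I$. The second identity then forces $\beta=-\alpha$ on $\mathcal I$. Thus $2\alpha=-r'K$, that is,
$$2S'(v-d_1)=2r(v)\,G'(v-d_1)-r'(v)\,K(v).\tag{9}$$

**The contradiction.** In case (b), let $v\downarrow D$ in (9). The left side tends to $2S'(0)=0$. The right side tends to $-r'(D)K(D)<0$, a contradiction.

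In case (a), (9) extends to $\mathbb R$ by analyticity. Substitute $v=d_1+a$ and use (7) with $j=j_{d_1}$:
$$2S'(a)=-(2j-1)\,c_{d_1}K(d_1)\,a^{2j-2}+O(a^{2j-1}).$$
The Taylor series of the odd function $S'$ would then contain a nonzero term of even degree, which is impossible. ∎

## V Proof of Lemma 5.1

Take $\psi(z)=\frac L2\max\{0,c/L-z\}^2$. Take two items of mass $1/2$ with $\eta=(1\pm\delta)/2$, where $0<\delta<1$. Let $t$ be the score of the better item minus the score of the other. Up to a constant, the risk is
$$\tfrac14(1+\delta)^2\psi(t)+\tfrac14(1-\delta)^2\psi(-t).$$
For $|t|\le c/L$, this equals a constant plus $-\delta ct+\frac14(1+\delta^2)Lt^2$. The quadratic is minimized at $t=2\delta c/((1+\delta^2)L)<c/L$, and this minimum is global by convexity.

A constant scorer $f$ therefore has
$$\mathrm{Reg}_\psi(f)=\frac{\delta^2c^2}{(1+\delta^2)L},\qquad\mathrm{Reg}(f)=\frac\delta2.$$
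The claimed inequality follows, and $\mathrm{Reg}_\psi(f)\to0$ as $\delta\to0$. ∎

## VI Proof of Theorem 5.2

The minimum defining ψ is attained by $\exp(-z)$ for $z\ge0$, and by the other branch for $z\le0$. So $S(z)=\exp(-z)+\lambda\exp(z)+1-\lambda$ for $z\ge0$. Hence $S_0=2$, $S_\infty=\infty$ and $S_*=2-(1-\sqrt\lambda)^2$, and ψ is frustrated.

We first show that any two scorers $f,g$ with finitely many values satisfy
$$R_\psi^*\le R_\psi(f)-(1-\lambda)\big(R_\chi(f)-R_\chi(g)\big).\tag{10}$$

Treat the cells of the partition generated by $f$ and $g$ as items. Let $P_i$ and $Q_i$ be the probabilities of cell $i$ given a positive and a negative label. A scorer with values $s=(s_i)$ has $R_k(s)=\sum_{i,j}P_iQ_jk(s_i-s_j)$.

We may assume that all $P_i,Q_i$ are positive, because the argument below does not use their normalization. Adding $\vartheta>0$ to each of them can only increase $\inf_sR_\psi(s)$, which is at least $R_\psi^*$, and the right side of (10) is continuous in ϑ.

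Put $a_i=P_i\exp(-s_i)$ and $b_i=Q_i\exp(s_i)$. As $s_i$ varies, $(a_i,b_i)$ ranges over all positive pairs with product $P_iQ_i$. For a strict total order $\succ$ on the cells, define
$$N_\succ(s)=\sum_{i\succ j}a_ib_j+\lambda\sum_{j\succ i}a_ib_j.$$
Let $R_\chi(\succ)=\sum_{j\succ i}P_iQ_j+\frac12\sum_iP_iQ_i$ be the ranking risk of that order. Choosing the branch of ψ for each pair according to $\succ$ gives
$$R_\psi(s)\le N_\succ(s)+(1-\lambda)R_\chi(\succ)+\tfrac{1+\lambda}2\sum_iP_iQ_i.\tag{11}$$
Equality holds when $\succ$ is compatible with $s$, meaning that $i\succ j$ implies $s_i\ge s_j$.

We claim that $\inf_sN_\succ(s)$ does not depend on the order. Let $1\succ2$ be adjacent cells. Exchange them in the order, put $\nu=(a_1+a_2)/(b_1+b_2)$, and replace $(a_i,b_i)$ by $(\nu b_i,\ a_i/\nu)$ for $i=1,2$. Then:

- Each product $a_ib_i$ is preserved, so the new values come from a scorer.
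- The sums $a_1+a_2$ and $b_1+b_2$ are preserved, and so is the total interaction of the two cells with every other cell.
- The products $a_1b_2$ and $a_2b_1$ are exchanged, and so are their coefficients $1$ and λ.

So $N$ is unchanged. Adjacent exchanges connect all orders, which proves the claim.

Let $\succ$ be compatible with $f$, and $\succ'$ with $g$. Use (11) with equality for $(f,\succ)$, and as an inequality for $\succ'$ and arbitrary $s$. By the claim,
$$\inf_sR_\psi(s)\le R_\psi(f)-(1-\lambda)\big(R_\chi(\succ)-R_\chi(\succ')\big).$$
Averaging over uniformly random tie-breaking in both orders gives (10).

Finally, let $f$ be any scorer of finite risk. Let $f_n$ and $g_n$ be obtained from $f$ and η by clipping to $[-n,n]$ and rounding down to $2^{-n}\mathbb Z$. Each score difference converges and eventually has its limiting sign. So $R_\chi(f_n)\to R_\chi(f)$ and $R_\chi(g_n)\to R_\chi^*$.

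The score differences of $f_n$ are at least $\min\{\Delta,0\}-1$, and $\psi(z-1)\le\exp(1)\,\psi(z)$. Dominated convergence therefore gives $R_\psi(f_n)\to R_\psi(f)$. Passing to the limit in (10) yields $(1-\lambda)\,\mathrm{Reg}(f)\le\mathrm{Reg}_\psi(f)$. ∎
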